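\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal R}
\newcommand{\Sl}{\mathcal S}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Bounds on Demand and Deadweight Loss with Small Berkson Errors: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Blundell, Horowitz and Parey find that the Slutsky restriction makes estimates of gasoline demand less sensitive to Berkson errors in prices. We determine how much protection it can guarantee when price dispersion is small. The distribution of the error is known, but households may sort across prices by taste, differently in each market. The observed quantile demands are smooth, slope downward and satisfy the Slutsky inequality strictly, and an arbitrarily small fixed fraction of each tail is trimmed. Without the restriction, these data place no bound on demand at a given price. With it, the identified sets for demand, compensating variation and deadweight loss shrink like the square root of the dispersion, and we find the sharp leading constants. If log prices lie within $\pm\delta$ of the market price and the compensated elasticity is $-\eta$, the relative half-width for demand is asymptotically $2\sqrt{2\eta\delta}$. For normal errors the formula holds with $\delta=\sigma\sqrt{\log(1/\sigma)}$. Even if normal errors are independent of tastes, no estimator can improve uniformly on this order by more than a logarithmic factor in samples of size polynomial in $1/\sigma$.

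\bigskip
\noindent\textbf{JEL:} C14, C21, D12

\bigskip
\noindent\textbf{Keywords:} Berkson errors, Slutsky restriction, partial identification, quantile demand, deadweight loss.
\end{abstract}

\section{Introduction}

Household surveys often record how much a household buys but not the price it pays. The researcher fills the gap with a price for the local market, and the household's deviation from that price is a Berkson error. \citet{bhp}, henceforth BHP, study this problem in the nonseparable model
\begin{equation}\label{model}
Q=G(Pe^{\eps},Y,U).
\end{equation}
Here $Q$ is quantity, $P$ the market price, $\eps$ the error in the log price, $Y$ income and $U$ an unobserved taste. BHP take the distribution of $\eps$ from data on gas stations and estimate $G$ by maximum likelihood. The correction more than doubles several of their deadweight loss estimates, but it matters much less once the Slutsky inequality is imposed. They present this stabilization as an empirical finding and leave open whether theory requires it.

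This paper asks how much stability the Slutsky restriction can guarantee. For a fixed smooth demand function and an independent, mean-zero error with standard deviation $\sigma$, a Taylor expansion suggests effects of order $\sigma^2$. If demand is only known to slope downward, one expects an order of about $\sigma$. We show that what the Slutsky restriction guarantees is of order $\sqrt\sigma$, apart from logarithms.

Our main result concerns identification. Station data describe the prices on offer, but they do not say who pays them. The likelihood of BHP treats $\eps$ as independent of $U$, which fails if, for example, heavy users search harder for low prices. We keep the known distribution of $\eps$, and we keep each of $\eps$ and $U$ independent of $(P,Y)$, but we let households sort across prices. We suppose that the observed quantile demands are regular and that the extreme quantiles are trimmed. We then obtain the identified sets for demand, compensating variation and deadweight loss to first order as dispersion becomes small, with constants in closed form. For bounded errors with a positive density, the constants show that only the range of prices matters and the shape of their distribution does not. Our second result returns to independent normal errors, the case that BHP estimate. It shows that the square root survives as a lower bound on estimation error when the sample size is polynomial in $1/\sigma$.

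Identification and estimation with independent Berkson errors are studied by \citet{dhq}, \citet{meister} and \citet{schennach}. The identification results closest to ours are those of \citet{mt}, who bound a regression that is monotone in an interval-valued covariate, and \citet{cm}, who treat a covariate whose marginal distribution alone is known. The Slutsky inequality does not make demand monotone in price, and this changes the order of the bounds. Our outer bounds chain revealed preference comparisons, as in \citet{varian} and \citet{bbc}. The square root has a precedent in \citet{chetty}, where a small optimization friction permits a large change in choice because utility is flat at an optimum; see also \citet{ar}. Households here optimize exactly. The main work is to show that the bounds are attained by a rational population with non-crossing demand curves and exactly the prescribed distribution of prices in every market. In related work, \citet{ak} test rationality with mismeasured data, and \citet{qt} study how far price heterogeneity can account for demand heterogeneity. \citet{hn} use bounds on income effects to bound average welfare when prices are observed. Income effects are decisive here too: if the good is also assumed to be normal, the square root disappears.

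Section 2 sets out the model, and Section 3 states the identification results. Section 4 treats independent errors. Section 5 evaluates the leading terms at the estimates of BHP, and Section 6 concludes. Proofs are in the Appendix.

\section{Berkson Errors and Sorting in the Demand Model}

\subsection{The Model}

Quantities, prices and incomes are in levels. The support of $(P,Y)$ is a compact rectangle $\R\subset(0,\infty)^2$, and we call a value of $(P,Y)$ a market.

\begin{assumption}\label{a1}
(i) $G(p,y,u)\ge0$ is strictly increasing in $u$ and, for each $u$, locally Lipschitz in $(p,y)$. (ii) Conditional on $(P,Y)$, the taste $U$ is uniform on $[0,1]$ and $\eps$ has a known density $f$ that does not depend on $(P,Y)$.
\end{assumption}

\noindent The dependence between $\eps$ and $U$ is unrestricted and may differ across markets. For a function $A(p,y)$, write
\[
\Sl[A]=A_p+AA_y ,
\]
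where subscripts denote partial derivatives. The \emph{Slutsky restriction} is that $\Sl[G(\cdot,\cdot,u)]\le0$ almost everywhere on $\R$, for every $u$.

Fix $\kappa\in(0,1/2)$, which may be arbitrarily small. The researcher uses the conditional quantiles $g(p,y,u)$ of $Q$ given $(P,Y)=(p,y)$ for $u\in[\kappa,1-\kappa]$.\footnote{BHP also trim, removing one percent from each tail of the quantity distribution. Our outer bounds remain valid if the tails are used. Our proof that they are attained relies on the trimming.} A model is \emph{admissible} if it satisfies \eqref{model}, Assumption \ref{a1} and
\begin{equation}\label{fit}
\Pr[Q\le g(P,Y,u)\mid P,Y]=u,\qquad \kappa\le u\le1-\kappa .
\end{equation}

\subsection{Demand and Welfare Measures}

Fix a type $\alpha\in(\kappa,1-\kappa)$, an income $y_0$, and a tax that raises the price from $p_0$ to $p_1$. The expenditure function of this household solves
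\[
E'(p)=G(p,E(p),\alpha),\qquad E(p_0)=y_0 .
\]
Its demand, compensating variation and deadweight loss are
\[
D=E'(p_0),\qquad CV=E(p_1)-y_0,\qquad L=CV-(p_1-p_0)E'(p_1).
\]
A researcher who ignores Berkson errors uses $g$ in place of $G$. Denote the resulting objects by $\bar E$, $\bar D$, $\overline{CV}$ and $\bar L$.

\begin{assumption}\label{a2}
The function $g$ extends to a $C^2$ function on a neighborhood of $\R\times[\kappa,1-\kappa]$, with $g>0$, $g_u>0$, $g_p<0$ and $\Sl[g]<0$. The graph of $\bar E$ over $[p_0,p_1]$ lies in the interior of $\R$.
\end{assumption}

\noindent Along this graph define
\[
q=\bar E',\qquad s=-\bar E'',\qquad \eta=\frac{ps}{q},\qquad b(p)=g_y(p,\bar E(p),\alpha),\qquad m(p)=\exp\int_p^{p_1}b .
\]
Thus $q$ is compensated demand, $\eta>0$ is the absolute compensated elasticity, and $b$ is the income effect. All are computed from the observed quantiles.

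\subsection{Price Dispersion}

We hold $g$ fixed and let a measure $\delta$ of price dispersion tend to zero.

\begin{assumption}\label{a3}
Either (a) $\eps/\delta$ has a fixed density that is continuous and positive on $(-1,1)$ and zero elsewhere, or (b) $\eps\sim N(0,\sigma^2)$ with $\sigma\to0$, and $\delta=\sigma\sqrt{\log(1/\sigma)}$.
\end{assumption}

\noindent In case (b), $\delta$ is an effective half-range. The types that matter for the bounds have mass of order $\sqrt\delta$, and beyond $\pm\delta$ the normal tails become too thin to supply them with prices.

\section{Identification}

\subsection{Bounds under the Slutsky Restriction}

Define $c(p)=2q(p)\sqrt{2\eta(p)}$ and
\begin{gather*}
c_D=c(p_0),\qquad c_{CV}=2\int_{p_0}^{p_1}m(p)\,q(p)\sqrt{\eta(p)}\,dp,\\
c_L=\bigl|1-(p_1-p_0)b(p_1)\bigr|\,c_{CV}+(p_1-p_0)\,c(p_1).
\end{gather*}

\begin{theorem}\label{t1}
Let Assumptions \ref{a2} and \ref{a3} hold. For $T\in\{D,CV,L\}$, let $\Theta_T$ be the set of values of $T$ in admissible models that satisfy the Slutsky restriction. Then $\Theta_T$ is nonempty for small $\delta$, and
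\[
\frac{\Theta_T-\bar T}{\sqrt\delta}\longrightarrow[-c_T,c_T]
\]
in Hausdorff distance as $\delta\to0$.
\end{theorem}

To see where the square root comes from, consider a household with income $E(p)$ in a market whose highest price is $p$. Whatever price it pays, it reaches the reference utility. The cost of its bundle at the price $p+h$ is therefore an upper bound on $E(p+h)$. The usual error in such a bound, from ignoring substitution, is $sh^2/2$. Here there is a second error. We do not know what the household had left for other goods, and this adds $2\delta pq$ to every comparison, however short the step. The total error per unit of price is
\[
\frac{sh}{2}+\frac{2\delta pq}{h},
\]
and its minimum over $h$ is $2q\sqrt{\eta\delta}$. The factor $m$ carries these errors forward to $p_1$ through the income effect.

For the converse, we deform the expenditure function by an amount of order $\sqrt\delta$ and rationalize it by changing demand inside a thin tube around its graph. At each income the tube is slightly narrower than the range of prices in a market. Households with tastes near $\alpha$ can then always be assigned a price outside the tube. We choose the assignment so that both \eqref{fit} and the density $f$ are reproduced exactly. The models we construct also agree with one another on the entire distribution of $(Q,P,Y)$, tails included.

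\subsection{Weaker and Stronger Shape Restrictions}

\begin{proposition}\label{p1}
Let Assumptions \ref{a2} and \ref{a3} hold, and let $\delta$ be sufficiently small.

(a) Without the Slutsky restriction, $D$ takes every value in $(0,\infty)$ in admissible models, and $L$ is unbounded below.

(b) In admissible models that satisfy the Slutsky restriction and $G_y\ge0$ on $\R$, we have $T-\bar T=O(\delta)$ uniformly, for $T\in\{D,CV,L\}$.
\end{proposition}

Part (a) and Theorem \ref{t1} give a sense in which the finding of BHP is a theoretical necessity: the Slutsky restriction turns an unbounded identified set into one that shrinks to a point. Part (b), which follows the argument of \citet{mt}, explains why it shrinks slowly. The extreme demand functions have large negative income effects over short ranges of income, and the Slutsky inequality permits this.

\section{A Lower Bound with Independent Errors}

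Now suppose that $\eps$ is normal and that households do not sort. Demand is then point identified, because convolution with a normal density is injective and yields a function that is analytic in the log price. The next result shows that this does not remove the square root from the estimation problem.

\begin{theorem}\label{t2}
Let $\eps\sim N(0,\sigma^2)$, $U$ and $(P,Y)$ be mutually independent. Let $G_0$ satisfy Assumption \ref{a1} and the Slutsky restriction, and let it coincide on $\R\times[\kappa,1-\kappa]$ with a $C^\infty$ function $g$ that has the properties in Assumption \ref{a2}. For every $N>0$ there is $c_N>0$ such that, for all small $\sigma$, some $G_\sigma$ satisfying Assumption \ref{a1} and the Slutsky restriction has the following properties.

(i) In every market, the distributions of $Q$ under $G_0$ and $G_\sigma$ are within $\sigma^N$ in total variation.

(ii) Each of $D$, $CV$ and $L$ differs between $G_0$ and $G_\sigma$ by at least $2r_\sigma$, where
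\[
r_\sigma=c_N\,\sigma^{1/2}\,[\log(1/\sigma)]^{-1/4}.
\]
Consequently, with $n\le\sigma^{-N}/2$ independent observations, any estimator of one of these parameters has error at least $r_\sigma$ with probability at least $1/4$ under $G_0$ or under $G_\sigma$.
\end{theorem}

For normal errors, the half-widths in Theorem \ref{t1} have order $\sigma^{1/2}[\log(1/\sigma)]^{1/4}$. This exceeds the order of $r_\sigma$ only by the factor $\sqrt{\log(1/\sigma)}$. Theorem \ref{t2} applies in particular to the constrained maximum likelihood estimator of BHP, with any number of series terms. A guarantee of greater accuracy at these sample sizes has to come from a further assumption, such as their fixed polynomial specification.

\section{Magnitudes for Gasoline Demand}

The median log-log estimates of BHP are a price elasticity of $-0.72$ and an income elasticity of $0.33$. Their sample means imply a budget share of about $0.026$, so $\eta\approx0.71$. Their common value $\sigma=0.033$ corresponds to $\delta\approx0.061$. Table \ref{tab} evaluates the leading terms in Theorem \ref{t1}.

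\begin{table}[ht]
\caption{Leading terms of the relative half-widths (percent)}\label{tab}
\begin{center}
\begin{tabular}{cccc}
\toprule
 & Demand & Compensating variation & Linear benchmark\\
$\delta$ & $2\sqrt{2\eta\delta}$ & $2\sqrt{\eta\delta}$ & $\eta\delta$\\
\midrule
0.001 & 7.5 & 5.3 & 0.07\\
0.010 & 23.8 & 16.9 & 0.71\\
0.061 & 58.9 & 41.6 & 4.33\\
\bottomrule
\end{tabular}
\end{center}
{\footnotesize Note: The calculation sets $\eta=0.71$ and $m=1$. The last column is the compensated response of demand to a log price change of size $\delta$.}
\end{table}

These figures indicate scale and are not exact bounds for the application. The approximation uses comparisons between markets whose prices differ by a proportion $2\sqrt{\delta/\eta}$. In the last two rows this exceeds the price range over which BHP report their estimates. Even in the first row, however, the leading term for demand is about one hundred times the linear benchmark.

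\section{Conclusions}

When households may sort across prices, the Slutsky restriction limits the effect of small Berkson errors, but only to the square root of their range. We have found the sharp leading constants when the observed quantile demands are regular and the tails are trimmed. With independent normal errors, nearly the same order is a lower bound on estimation error in samples of polynomial size. In the sorting model, assuming that the good is normal reduces the bound from order $\sqrt\delta$ to order $\delta$. Like the Slutsky inequality, normality is a linear constraint on the inverse of $G$ in its third argument, so it can be added directly to the estimator of BHP. The exact identified sets at a fixed level of dispersion, and without trimming, remain open.

\appendix
\section{Appendix}

\subsection{Preliminaries}

Write $\lambda=\sqrt\delta$. Throughout, $\delta$ is sufficiently small, and an omitted third argument of $g$ or $G$ equals $\alpha$. Assumption \ref{a3} implies that, for each fixed $\theta\in(0,1)$,
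\begin{equation}\label{tails}
\Pr[|\eps|>(1+\theta)\delta]=o(\lambda),\qquad \lambda\inf_{|x|\le(1-\theta)\delta}f(x)\to\infty .
\end{equation}
This is immediate in case (a). In case (b), the probability is at most $2\sigma^{(1+\theta)^2/2}$ and the infimum is $(2\pi)^{-1/2}\sigma^{(1-\theta)^2/2-1}$.

Let $f_\theta$ be the density of $\eps$ conditional on $|\eps|\le(1-\theta)\delta$. For small fixed $\theta$ the conditioning event has probability at least $1-\kappa$, and hence
\begin{equation}\label{slack}
(1-2\kappa)f_\theta\le(1-\kappa)f .
\end{equation}
By \eqref{tails}, the quantile function of $f_\theta$ has Lipschitz constant $o(1)$.

We use two facts about Lipschitz functions. First, if $\Sl[A]\le0$ almost everywhere on an open set, then every solution of $E'=A(p,E)$ in that set is concave. Indeed, mollifications $A_n$ satisfy $\Sl[A_n]\le o(1)$ locally uniformly, because $A$ is continuous and $A_y$ is bounded. Their solutions satisfy $E_n''\le o(1)$ and converge to $E$. Second, a common upper bound on $\Sl$ for three functions is inherited by their pointwise median. This is because, almost everywhere, the median has the value and gradient of one of the three.

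Define the discrepancy $d(p)=E'(p)-g(p,E(p))$. We shall show that the set of vectors
\begin{equation}\label{vec}
\lambda^{-1}\bigl(d(p_0),\ E(p_1)-\bar E(p_1),\ d(p_1)\bigr)
\end{equation}
generated by the models in Theorem \ref{t1} converges to the box centered at zero with half-widths $c(p_0)$, $c_{CV}$ and $c(p_1)$. The theorem follows, since $D-\bar D=d(p_0)$ and
\[
L-\bar L=[1-(p_1-p_0)b(p_1)]\,[E(p_1)-\bar E(p_1)]-(p_1-p_0)d(p_1)+O(\delta).
\]
Whenever $E-\bar E=O(\lambda)$ uniformly, we have $(E-\bar E)'=b(E-\bar E)+d+O(\delta)$, and so
\begin{equation}\label{lin}
E(p_1)-\bar E(p_1)=\int_{p_0}^{p_1}m(p)d(p)\,dp+O(\delta).
\end{equation}

\subsection{Theorem \ref{t1}: Outer Bounds}\label{outer}

Remainders in this subsection are uniform over admissible models that satisfy the Slutsky restriction.

\emph{Step 1: each market reveals one point of demand.} Put $\delta'=(1+\theta)\delta$ and $\omega=\Pr[|\eps|>\delta']+\delta$. For each $(P,y)\in\R$ there is $p^*\in[Pe^{-\delta'},Pe^{\delta'}]$ with
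\begin{equation}\label{one}
g(P,y,\alpha-\omega)\le G(p^*,y)\le g(P,y,\alpha+\omega).
\end{equation}
To see this, suppose that $G(\cdot,y)$ exceeds the right side on the whole interval. Then $Q\le g(P,y,\alpha+\omega)$ requires $U<\alpha$ or $|\eps|>\delta'$. This has probability less than $\alpha+\omega$, contrary to \eqref{fit}. Likewise, $G(\cdot,y)$ cannot lie below the left side on the whole interval. The intermediate value theorem gives \eqref{one} in almost every market, and continuity extends it to all markets. By \eqref{tails}, $G(p^*,y)=g(P,y)+o(\lambda)$.

\emph{Step 2: a revealed preference inequality.} Fix $\rho>0$ so small that the strip
\[
\{(p,y):p_0-\rho\le p\le p_1+\rho,\ |y-\bar E(p)|\le\rho\}
\]
is interior to $\R$. Let $J$ be the largest interval containing $p_0$ over which the graph of $E$ stays in the strip, and put $\gamma(p)=g(p,E(p))$. Consider $p,r\in J$ with $|r-p|$ at most a fixed multiple of $\lambda$.

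Apply Step 1 to the market $(pe^{-\delta'},E(p))$. Then $0\le p-p^*\le2\delta'p$ and $G(p^*,E(p))=\gamma(p)+o(\lambda)$. Let $\tilde E$ solve $\tilde E'=G(\cdot,\tilde E)$ with $\tilde E(p^*)=E(p)$. It is nondecreasing, so $\tilde E(p)\ge E(p)$. Solutions cannot cross, so $\tilde E\ge E$. By concavity, $\tilde E$ lies below its tangent at $p^*$. These bounds keep its graph interior to $\R$ over the prices concerned, and they give
\[
E(r)\le\tilde E(r)\le E(p)+(r-p^*)G(p^*,E(p)).
\]
Since $\theta$ is arbitrary,
\begin{equation}\label{rp}
E(r)-E(p)\le(r-p)\gamma(p)+2\delta p\gamma(p)+o(\delta).
\end{equation}

\emph{Step 3: control of the path.} Use \eqref{rp} together with its counterpart with $p$ and $r$ interchanged. This gives first $E(r)-E(p)=O(\lambda)$, then $\gamma(r)-\gamma(p)=O(\lambda)$, and then $E(r)-E(p)=(r-p)\gamma(p)+O(\delta)$. By Taylor's theorem,
\begin{equation}\label{gam}
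\gamma(r)-\gamma(p)=\Sl[g](p,E(p))\,(r-p)+O(\delta).
\end{equation}
Because $\int_p^r d=E(r)-E(p)-\int_p^r\gamma$, we obtain $\int_p^r d=O(\delta)$. Summing over steps of length at most $\lambda$ gives $\int_{p_0}^p d=O(\lambda)$ throughout $J$. Gronwall's inequality, with the Lipschitz constant of $g$, now gives $E-\bar E=O(\lambda)$ on $J$. Hence $J=[p_0-\rho,p_1+\rho]$. Moreover, $\gamma=q+o(1)$ and $\Sl[g](p,E(p))=-s(p)+o(1)$. Substituting in \eqref{rp} and \eqref{gam}, again in both directions, yields
\begin{equation}\label{key}
\Bigl|\int_p^r d\Bigr|\le\tfrac12s(p)(r-p)^2+2\delta pq(p)+o(\delta).
\end{equation}

\emph{Step 4: the constants.} Concavity places $E'(p)$ between the averages of $E'$ over $[p,p+h]$ and $[p-h,p]$. For $h$ of order $\lambda$, \eqref{gam} and \eqref{key} therefore give
\[
|d(p)|\le sh+2\delta pq/h+o(\lambda).
\]
Taking $h=\sqrt{2\delta pq/s}$ gives $|d(p)|\le\lambda c(p)+o(\lambda)$ on $[p_0,p_1]$.

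Next divide $[p_0,p_1]$ into consecutive intervals $[p,p+h]$ with $h=2\sqrt{\delta pq(p)/s(p)}$. On each of them, \eqref{key} and integration by parts give
\[
\Bigl|\int_p^{p+h}md\Bigr|\le4\delta\,m(p)\,pq(p)+o(\delta)=h\bigl[2\lambda\,m(p)q(p)\sqrt{\eta(p)}+o(\lambda)\bigr].
\]
A final, incomplete interval contributes $O(\delta)$. Summing and using \eqref{lin} gives $|E(p_1)-\bar E(p_1)|\le\lambda c_{CV}+o(\lambda)$.

\subsection{Theorem \ref{t1}: Attaining the Bounds}\label{inner}

Fix a target in the interior of the box. By compactness of the box, it suffices to construct, for every small $\delta$, a model such that \eqref{vec} converges to the target. Constants may now depend on the target. They do not depend on $\delta$ unless we say so.

Choose a slightly larger rectangle $\R'$, with $\R$ in its interior, such that Assumption \ref{a2} still holds near $\R'$. Continue $\bar E$ to a compact interval $I$ so that the two ends of its graph lie just outside $\R'$. We construct $G$ on $\R'$ and extend it to other prices and incomes by projecting onto $\R'$. Terms that are supported within $O(\lambda)$ of the graph of $\bar E$ are set to zero for $p\notin I$. This causes no discontinuity in $\R'$.

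\emph{Step 1: the expenditure function.} Put $a=\sqrt{2pqs}=q\sqrt{2\eta}$ and $\ell=\sqrt{2pq/s}$. For a constant $\beta<1$, let
\[
d(p)=\lambda a(p)\Bigl[w(p)+\sum_{i=0,1}k_i\Bigl(\frac{p-p_i}{\lambda\ell(p_i)}\Bigr)\Bigr].
\]
Here $w$ is $C^1$ with compact support in $(p_0,p_1)$, and $|w|\le\sqrt2\beta$. Each $k_i$ is $C^1$ with compact support and satisfies
\begin{equation}\label{spike}
k_i'\le\beta,\qquad\Bigl|\int_x^{x+t}k_i\Bigr|\le\beta(1+t^2/2)\quad\text{for all }x,t.
\end{equation}

With $\beta$ close enough to one, $k_i(0)$ can be any given number in $(-2,2)$. To see this, start from $(2+x)1_{[-2,0]}(x)$ or $(x-2)1_{[0,2]}(x)$. Both functions jump only downward and otherwise have slope at most one. Their absolute integral over an interval of length $t\le2$ is at most $2t-t^2/2\le1+t^2/2$, and over a longer interval it is at most $2$. Now translate, mollify and multiply by a factor in $[0,\beta]$. Similarly, $\int maw$ can be any given number in $(-c_{CV},c_{CV})$. Choose $\beta$, $w$, $k_0$ and $k_1$ so that $\bigl(a(p_0)k_0(0),\int maw,a(p_1)k_1(0)\bigr)$ is the target.

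Let $E$ solve $E'=g(p,E)+d$ on $I$, with $E(p_0)=y_0$. Then $E-\bar E$ and $E'-q$ are $O(\lambda)$. The terms in $k_i$ contribute $O(\delta)$ to \eqref{lin}, so \eqref{vec} converges to the target. Since $a/\ell=s$,
\[
E''=-s+d'+O(\lambda)\le-(1-\beta)s+O(\lambda).
\]
Thus $E''$ is bounded between two negative constants. Extend $E$ to the real line with the same bounds.

An interval of length $O(\lambda)$ meets the support of at most one of the three terms in $d$. Using \eqref{spike}, or $\sqrt2|t|\le1+t^2/2$ for the term in $w$, we find for $p,r\in I$ with $|r-p|=O(\lambda)$ that
\[
\Bigl|\int_p^r d\Bigr|\le\beta\bigl[2\delta pq+\tfrac12s(r-p)^2\bigr]+o(\delta).
\]
The derivative of $g(p,E(p))$ is $-s+O(\lambda)$. Therefore
\begin{equation}\label{gap}
E(r)-E(p)-(r-p)g(p,E(p))\le2\beta\delta pq(p)+o(\delta).
\end{equation}

\emph{Step 2: a baseline population.} Fix $\theta<(1-\beta)/4$ small enough for \eqref{slack}. Fix $M$ so large that $|E-\bar E|\le M\lambda/4$ and $|d|\le(M\lambda/4)\min g_u$ on $I$. Call $[\alpha-2M\lambda,\alpha+2M\lambda]$ the \emph{band}.

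Define a continuous function $x_0$ on $[\kappa,1-\kappa]$ as follows. It is zero on the band. On each of the two remaining intervals, it is the quantile function of $f_\theta$ composed with one period of a triangular wave with range $[0,1]$, started so that $x_0$ vanishes at both ends. Conditional on $U$ lying in either interval, $x_0(U)$ has density $f_\theta$. The Lipschitz constant of $x_0$ is $o(1)$.

Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Fix $K$ with $K\theta\min_I pq(p)>2\pi$. Set
\begin{align*}
H(p,y,u)&=x_0(u)+2\delta\,\chi\Bigl(\frac{u-\alpha}{M\lambda}\Bigr)\chi\Bigl(\frac{y-\bar E(p)}{M\lambda}\Bigr)\sin\frac{K(y-\bar E(p))}{\delta},\\
B(p,y,u)&=g(pe^{-H(p,y,u)},y,u).
\end{align*}
The sine completes a full cycle whenever $\log p$ moves by $\theta\delta$. This oscillation will let a household in the band buy the same quantity at many different prices.

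We have $H=O(\delta)$, $H_u=o(1)$, and $H_p,H_y=O(1)$. Also $H_p+BH_y=(B-q)H_y=O(\lambda)$, because $H_y$ vanishes unless $u-\alpha$ and $y-\bar E(p)$ are $O(\lambda)$. Hence $B$ is Lipschitz uniformly in $\delta$, and
\[
B=g+O(\delta),\qquad B_u=g_u+o(1),\qquad\Sl[B]=\Sl[g]+o(1).
\]
Write $B^u$ for the function $B(\cdot,\cdot,u)$.

\emph{Step 3: the demand of type $\alpha$.} Put $z=y-E(p)$. We define two barriers $A_-\le E'(p)\le A_+$ that meet at $z=0$. For $z<0$, let $A_\pm=E'(p)\pm|z|/\delta$. Then $\Sl[A_\pm]=E''+z/\delta^2\le E''$.

For $z\ge0$, let $r_-\le p\le r_+$ be the solutions of
\[
y=\Phi(p,r)\equiv E(r)+(p-r)E'(r)+\delta|r-p|,
\]
and put $A_\pm=E'(r_\mp)$. These solutions are well defined and locally Lipschitz, since $\Phi(p,p)=E(p)$ and $\Phi_r$ has the sign of $r-p$, with $|\Phi_r|\ge\delta$. Differentiating $y=\Phi(p,r)$ gives $r_p+E'(r)r_y=\delta/|\Phi_r|$. Therefore $\Sl[A_\pm]=\delta E''(r)/|\Phi_r|<0$.

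Let $A=\med\{A_-,B^\alpha,A_+\}$ on the strip $|z|\le3\delta pq(p)$, and let $A=B^\alpha$ elsewhere. We claim that $A=B^\alpha$ outside the tube
\[
\mathcal T=\{(p,y):-\theta\delta pq(p)\le z\le(2\beta+\theta)\delta pq(p)\}.
\]
In the strip, $B^\alpha=g(p,E(p))+O(\delta)$, so $B^\alpha=E'(r)$ for some $r$ with $|r-p|=O(\lambda)$. For $z\ge0$, this value lies between the barriers exactly when $y\ge\Phi(p,r)$. By \eqref{gap},
\[
\Phi(p,r)-E(p)=E(r)-E(p)-(r-p)B^\alpha+\delta|r-p|\le2\beta\delta pq+o(\delta).
\]
For $z<0$, it lies between the barriers once $|z|\ge\delta|B^\alpha-E'(p)|=O(\delta\lambda)$. This proves the claim.

It follows that $A$ is Lipschitz, and that $\Sl[A]$ is almost everywhere below a negative number that depends on $\delta$. Furthermore, $A(p,E(p))=E'(p)$. In the strip $A$ lies between $B^\alpha$ and $E'(p)$, so $|A-B^\alpha|\le\sup|d|+O(\delta)$.

\emph{Step 4: the other types.} Take $t>0$, very small given $\delta$. Choose continuous, strictly increasing maps $u_-,u_0,u_+$ of $[\kappa,1-\kappa]$ into itself such that
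\begin{itemize}
\item $u_0(u)=u$ for $|u-\alpha|\le t$, and $u_0(u)$ always lies between $\alpha$ and $u$ and within $2t$ of $\alpha$;
\item $u_-(u)\le u\le u_+(u)$ and $u_\pm(\alpha)=\alpha\pm M\lambda$;
\item $u_+(u)=u$ for $u\le\alpha-t$, and $u_-(u)=u$ for $u\ge\alpha+t$.
\end{itemize}
Piecewise linear maps suffice. For $\kappa\le u\le1-\kappa$, define
\[
G(\cdot,\cdot,u)=\med\bigl\{B^{u_-(u)},\ A+B^{u_0(u)}-B^\alpha,\ B^{u_+(u)}\bigr\}.
\]
All three entries are continuous and strictly increasing in $u$, so $G$ is too. Near $\alpha$ the function $H$ does not depend on $u$. Hence $B^{u_0(u)}-B^\alpha$ and its derivatives in $(p,y)$ are $O(t)$. For small enough $t$, the middle entry therefore satisfies the Slutsky inequality, and so does $G$.

By the choice of $M$, $G(\cdot,\cdot,\alpha)=A$. Thus $E$ is the expenditure function of type $\alpha$. In addition,
\begin{equation}\label{same}
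G=B\quad\text{unless}\quad(p,y)\in\mathcal T\text{ and }|u-\alpha|\le M\lambda .
\end{equation}
Indeed, outside $\mathcal T$ the middle entry is $B^{u_0(u)}$, and the median of $u_-(u)$, $u_0(u)$ and $u_+(u)$ is $u$. For $u>\alpha+M\lambda$, the middle entry is below the first, which equals $B^u$. The case $u<\alpha-M\lambda$ is symmetric.

For the trimmed types, set $G=C_0u$ if $u<\kappa$ and $G=C_1+u$ if $u>1-\kappa$. Here $C_0=\frac12\min g$ and $C_1=2\max g$, with extrema over $\R'\times[\kappa,1-\kappa]$. Now $G$ satisfies Assumption \ref{a1}(i) and the Slutsky restriction.

\emph{Step 5: assigning prices.} Fix a market $(P,y)$, and draw $U$ uniformly. An untrimmed type $u$ outside the band receives $\eps=x_0(u)$. It buys exactly $g(P,y,u)$.

Divide the band into equal blocks with length between $c_0\delta/2$ and $c_0\delta$. For $U=u$ in the band, draw $V$ uniformly from the block containing $u$. Since $g_p<0$, we can fix $c_0>0$ so small that
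\[
g(P,y,V)=g(Pe^{\zeta},y,u)\quad\text{for some }|\zeta|\le\delta/4 .
\]
We claim that some $x$ with $|x|\le(1-\theta)\delta$ satisfies
\begin{equation}\label{match}
G(Pe^x,y,u)=B(Pe^x,y,u)=g(P,y,V).
\end{equation}
The second equality holds if $x-H(Pe^x,y,u)=\zeta$.

Suppose first that $G=B$ at all these prices. Since $x_0(u)=0$, the function $H$ vanishes somewhere in each of the $x$-intervals $[-\delta/2,-\delta/4]$ and $[\delta/4,\delta/2]$. The intermediate value theorem gives a solution between these two zeros.

Otherwise, by \eqref{same}, $|u-\alpha|\le M\lambda$ and the segment of prices meets $\mathcal T$. Both cutoffs in $H$ then equal one along the segment. There $dz/dx=-Pq(P)(1+o(1))$, so the values of $x$ in the tube lie in an interval of length at most $(2\beta+3\theta)\delta$. The full segment has length $(2-2\theta)\delta$. Because $\theta<(1-\beta)/4$, it contains an interval of length $\theta\delta$ outside the tube. On that interval $G=B$, the function $H$ takes both values $\pm2\delta$, and $|x-\zeta|<2\delta$. So again there is a solution.

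Let $\eps$ be the smallest solution of \eqref{match} in this range. It is a measurable function of $(P,y,u,V)$, because the functions in \eqref{match} are continuous. Given the market and $u$, the second equality in \eqref{match} expresses $V$ as a function $\psi(\eps)$ whose Lipschitz constant is bounded independently of $\delta$. Thus, for a constant $C$ and any Borel set $\mathcal X$ in the range of $\eps$,
\[
\Pr[\eps\in\mathcal X\mid U=u]\le\Pr[V\in\psi(\mathcal X)\mid U=u]\le C|\mathcal X|/\delta .
\]
The band has mass $4M\lambda$. Its contribution to the density of $\eps$ is therefore $O(1/\lambda)$ and is supported on $|x|\le(1-\theta)\delta$. By \eqref{tails}, this contribution is at most $\kappa f$. By \eqref{slack}, the other untrimmed types contribute at most $(1-\kappa)f$. What remains of $f$ is nonnegative and has mass $2\kappa$. Assign it to the trimmed types.

In every market, $U$ is now uniform and $\eps$ has density $f$. Put $V=U$ for untrimmed types outside the band. Then all untrimmed households buy $g(P,y,V)$, and among them $V$ is uniform on $[\kappa,1-\kappa]$. The two trimmed groups buy less and more, respectively, than all of these households, whatever prices they pay. Hence \eqref{fit} holds, and the distribution of $Q$ does not depend on the target. \qed

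\subsection{Proof of Proposition \ref{p1}}

(a) Let $x_0(u)$ be the quantile of $f_\theta$ at level $(u-\kappa)/(1-2\kappa)$. Let $B(p,y,u)=g(pe^{-x_0(u)},y,u)$ on $\R'$, extended by projection. It is strictly increasing in $u$. Let $\varphi$ be a nondecreasing Lipschitz function with slope at most $1+\kappa$. Choose it to be constant on an open interval $O$ containing $\log p_0$ and equal to the identity outside an interval of length $t$. For any positive Lipschitz function $k$ that equals one outside $O$, set
\[
G(e^x,y,u)=k(x)B(e^{\varphi(x)},y,u),\qquad\kappa\le u\le1-\kappa .
\]
Give the lower and upper trimmed types the demands $\min\{k,1\}C_0u$ and $\max\{k,1\}(C_1+u)$.

An untrimmed type $u$ pays a log price $x\notin O$ with $\varphi(x)=\log P+x_0(u)$, and so buys $g(P,y,u)$. By \eqref{slack}, these types contribute at most $(1-\kappa^2)f(\eps')$ to the error density at $\eps$, where $|\eps'-\eps|\le t$. They contribute nothing unless $|\eps'|\le(1-\theta)\delta$. For small $t$, continuity and positivity of $f$ make the contribution at most $f(\eps)$. Assigning the remainder to the trimmed types gives an admissible model.

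The value $k(\log p_0)$ is arbitrary, and hence so is $D$. For $L$, place $O$ around $\log p_1$ instead, and let $k(\log p_1)\to\infty$ while $\int_O k$ stays bounded. Then $E(p_1)$ stays bounded and $E'(p_1)\to\infty$.

(b) The two restrictions imply $G_p\le0$ on $\R$. Apply \eqref{one} with $\delta'=2\delta$, for which $\omega=O(\delta)$, to the markets $(pe^{\pm2\delta},y)$. Near the graph of $\bar E$ this gives
\[
g(pe^{2\delta},y,\alpha-\omega)\le G(p,y)\le g(pe^{-2\delta},y,\alpha+\omega).
\]
Thus $G-g=O(\delta)$ there. By Gronwall's inequality, $E-\bar E$ and $E'-\bar E'$ are $O(\delta)$. \qed

\subsection{Proof of Theorem \ref{t2}}

As is usual in deconvolution \citep{fan}, we hide a perturbation at a high frequency. We let it oscillate across the graph of an expenditure function, so that it has little effect on the Slutsky term.

Let $F_0(v,p,y)=\Pr[G_0(p,y,U)\le v]$. Choose an open interval $I_0\supset[p_0,p_1]$ over whose closure the graph of $\bar E$ is interior to $\R$. Near the curve $(q(p),p,\bar E(p))$, $p\in I_0$, the function $F_0$ is smooth. There both
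\begin{equation}\label{two}
\partial_vF_0=1/g_u\qquad\text{and}\qquad(\partial_p+v\partial_y)F_0=-\Sl[g]/g_u
\end{equation}
are bounded below by a positive constant.

Let $\Lambda=K\sigma^{-1}\sqrt{\log(1/\sigma)}$, with $K$ to be chosen, and let $\nu=\Lambda^{-1/2}$. Take a smooth function $j$ with compact support in $I_0$ such that $j(p_0)=j'(p_1)=0$ and $j'(p_0)=j(p_1)=1$. For a small constant $t>0$, put
\[
E=\bar E+t\nu j,\qquad R(p)=\alpha-F_0(E'(p),p,E(p)).
\]
The function $R$ vanishes outside the support of $j$. It and each of its derivatives are $O(t\nu)$. With $\chi$ as in Section \ref{inner}, define $F=F_0+\Delta$, where
\[
\Delta(v,p,y)=R(p)\,\chi\Bigl(\frac{v-E'(p)}{\nu}\Bigr)\chi\Bigl(\frac{y-E(p)}{\nu}\Bigr)\cos\bigl[\Lambda(y-E(p))\bigr].
\]
On the support of $\Delta$, $(\partial_p+v\partial_y)(y-E(p))=v-E'(p)=O(\nu)$. Since $\Lambda\nu^2=1$, both $\partial_v\Delta$ and $(\partial_p+v\partial_y)\Delta$ are $O(t)$. For a small fixed $t$, the two derivatives in \eqref{two} therefore remain positive when $F$ replaces $F_0$.

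Let $G_\sigma$ be the inverse of $F$ in $v$ on the modified region, and let it equal $G_0$ elsewhere. It satisfies Assumption \ref{a1} and the Slutsky restriction. Because $F(E'(p),p,E(p))=\alpha$, its expenditure function is $E$. Each of $D$, $CV$ and $L$ thus changes by exactly $t\nu$, which proves (ii).

In the market $(P,y)$, the difference between the two distributions of $Q$ has density
\begin{equation}\label{dens}
\int\partial_v\Delta(v,Pe^x,y)f(x)\,dx,
\end{equation}
supported on a fixed bounded set of $v$. Write
\[
\partial_v\Delta(v,e^x,y)=W(x)\cos\bigl[\Lambda(y-E(e^x))\bigr].
\]
Uniformly in $(v,y)$, the amplitude $W$ is supported in a fixed compact interval and its $k$th derivative is $O(\Lambda^{k/2})$. On that interval, the derivative of $E(e^x)$ is at least some $c_1>0$ that does not depend on $K$, and its higher derivatives are bounded. At frequencies $|\xi|\le c_1\Lambda/2$, integrating by parts $k$ times shows that the Fourier transform of this product is $O(\Lambda^{-k/2})$. At all other frequencies it is $O(1)$. The Fourier transform of $f$ is $\exp(-\sigma^2\xi^2/2)$. By Fourier inversion, \eqref{dens} is uniformly
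\[
O(\Lambda^{1-k/2})+O\bigl(\sigma^{-1}e^{-c_1^2\sigma^2\Lambda^2/8}\bigr)=O(\sigma^{k/2-1})+O\bigl(\sigma^{c_1^2K^2/8-1}\bigr).
\]
Choosing $k$ and $K$ large makes this $o(\sigma^N)$, which proves (i).

Finally, if $n\le\sigma^{-N}/2$, the two distributions of the sample are within $1/2$ in total variation. An estimate cannot be at distance less than $r_\sigma$ from both parameter values. The two error probabilities therefore sum to at least $1/2$. \qed

\end{document}
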